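# Agnostic Learning of Small Variable Blocks and Coordination Graphs for Policy Gradient Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed policy gradient (PG) methods replace a high-dimensional advantage function by a sum of low-dimensional ones. Existing agnostic algorithms minimize the error of the decomposition but do not control the dimension of its parts, and may split off a single coordinate. We give polynomial-time query algorithms that control both. If a function of $n$ independent variables is $\delta$-close in the 2-norm to a direct sum over blocks of size $b$, we find blocks of size $1.01b$ with error $\mathcal O(\sqrt{\log b})\,\delta+\varepsilon$. This factor does not depend on $n$. If the function is $\delta$-close to a sum of overlapping factors of treewidth $w$, we find a decomposition of treewidth $\mathcal O(w\log w)$ with error $\mathcal O(\sqrt{\log n\log\log n})\,\delta+\varepsilon$. The running time is a fixed polynomial in $n$ and $1/\varepsilon$ for all $b$ and $w$, and no degree, sparsity or smoothness is assumed. The main tool is a Rao-Blackwellized dependence score that counts each of the exponentially many interactions at most once.

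## 1 Introduction

Policy gradient methods become noisy when the action has many coordinates. One remedy is to write the advantage function as a sum of functions of few coordinates and to treat the summands separately. The paper [Anon19] asks how to learn such a decomposition from queries when none holds exactly. It gives a factor-$\mathcal O(kn^2)$ algorithm for $k$-partitions based on pairwise estimates (PE), and a factor-4 algorithm for bipartitions based on submodular minimization (SM). Bogdanov and Wang [BW20] sharpen the second guarantee to an additive one.

These algorithms fix the number of parts, but the benefit of decomposing depends on their size. Consider a quadratic function of $n\ge 8$ random signs, divided into two halves. Give each pair inside a half squared coefficient $1$, and every other pair squared coefficient $4/n$. The useful decomposition is into the two halves, with squared error $n$. The optimal bipartition has squared error $n/2+1$ and leaves $n-1$ coordinates together.

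Submodularity cannot repair this. For balanced cuts of a general symmetric submodular function, polynomially many value queries give no better than a factor $\Theta(\sqrt{n/\log n})$ [SF11]. Graph partitioning algorithms do not apply directly either. The squared error is a cut in a hypergraph with up to $2^n$ hyperedges, and the oracle does not list them.

We show that the linear programs behind graph partitioning can nevertheless be used. Each hyperedge is represented by one pair of its variables, chosen according to the current fractional solution. The total weight represented by a pair turns out to be the dependence score of that pair in a conditional expectation of the function, so it can be estimated.

Table 1: Polynomial-time guarantees. Factors refer to the error in the 2-norm.

| Algorithm | Output | Size of the parts | Factor |
|---|---|---|---|
| PE [Anon19] | $k$-partition | not controlled | $\mathcal O(kn^2)$ |
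| SM [Anon19, BW20] | bipartition | not controlled | $4$, later $1$ |
| Submodular balanced cut [SF11] | bipartition | balanced | $\mathcal O((n/\log n)^{1/4})$ |
| **Theorem 6** | partition | $(1+\eta)b$ | $\mathcal O(\sqrt{\log b/\eta})$ |
| **Corollary 7** | bipartition | balanced | $\mathcal O((\log n)^{1/4})$ |
| **Theorem 8** | overlapping factors | $\mathcal O(w\log w)$ | $\mathcal O(\sqrt{\log n\log\log n})$ |

The paper makes three contributions.

1. We introduce Rao-Blackwellized pairwise scores (**Lemma 3**). Any algorithm that sees only the ordinary pairwise scores loses a factor $\Omega(\sqrt n)$ (**Proposition 4**).
2. We learn partitions into small blocks, with a factor independent of the dimension and of the number of blocks (**Theorem 6**).
3. We learn decompositions whose parts overlap along a tree (**Theorem 8**). These are the coordination graphs of bounded treewidth, over which a joint action can be optimized by dynamic programming [GKP01]. They include systems such as a chain of strongly coupled joints, for which no partition is accurate.

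**Related works.** The hypergraph description of the partition error is due to [BW20]. The variances that we estimate are standard in sensitivity analysis [Sob01], and Hooker [Hoo04] uses them to search for additive structure. For probability distributions, Narasimhan and Bilmes [NB04] learn models of treewidth $w$ in time $n^{\mathcal O(w)}$. In our setting one can likewise estimate every interaction of order at most $w$ with $n^{\mathcal O(w)}$ queries. Our exponents do not depend on $b$ or $w$, which may be as large as $n$.

Our rounding procedures are adapted from work on explicit graphs. Section 5 uses spreading metrics [ENRS99] and the random partition of [CKR05], as in Lee's $\mathcal O(\log b)$ algorithm [Lee19]. Section 6 follows Bansal, Reichman and Umboh [BRU17], who delete $\mathcal O(\log n\log\log n)$ times the optimal number of edges to reach treewidth $\mathcal O(w\log w)$. It also uses Seymour's refinement of region growing [Sey95]. Our bounds on the squared error equal these two bounds for graphs. For constant $w$, constant factors are known on explicit graphs [Wlo25]. Replacing a known hyperedge by an extremal pair is familiar from hypergraph Laplacians [Lou15].

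Two ingredients are new. One is the use of such pairs without access to the hyperedges. The other is a charging argument that remains valid when a hyperedge changes its pair at every step.

## 2 Block Size and Partition Error in Policy Gradient

### 2.1 Preliminaries

Take a finite Markov decision process with discount $\beta$, return $J$, and a policy $\pi(a|s)=\prod_{i=1}^n\pi_i(a_i|s)$. Expectations and norms refer to $s$ drawn from the normalized discounted visitation distribution and $a\sim\pi(\cdot|s)$. The advantage $A$ satisfies $\mathbb E[A|s]=0$. The policy gradient theorem [SMSM00] states that $(1-\beta)\nabla J=\mathbb E[A\,\nabla\log\pi]$.

For a set $B$ of coordinates let $A_B=\mathbb E[A|s,a_B]$. For a family $\mathcal B$ of such sets, let $\delta(\mathcal B)$ be the distance from $A$ to the functions of the form $\sum_{B\in\mathcal B}G_B(s,a_B)$.

### 2.2 What the Two Quantities Control

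**Proposition 1.**

- *(Variance) For any partition $\mathcal P$, the estimator $\sum_{B\in\mathcal P}A_B\nabla\log\pi(a_B|s)$ has mean $(1-\beta)\nabla J$. Suppose that the coordinates have disjoint parameters and scores of unit length, as uniform signs do in their natural parameters. Then its second moment is $\sum_B|B|\,\|A_B\|^2\le\max_B|B|\cdot\|A\|^2$, against $n\|A\|^2$ without decomposition.*
- *(Improvement) Consider updates $\pi_t\propto\pi e^{tG}$ with $G=\sum_{B\in\mathcal B}G_B(s,a_B)$ and Fisher norm $\|G-\mathbb E[G|s]\|\le1$. The largest value of $(1-\beta)\frac{d}{dt}J(\pi_t)|_{t=0}$ is $\sqrt{\|A\|^2-\delta(\mathcal B)^2}$.*

The proof is in Appendix A. Thus the size of the parts bounds the variance, and $\delta$ measures the improvement lost by coordinating only within the parts. We want both to be small.

## 3 Formulation of Low-Dimensional Decomposition

Let $V=\{1,\dots,n\}$. We have oracle access to a real function $F(s,a)$, where $a_1,\dots,a_n$ are independent given the context $s$. We can sample $s$, and $a$ given $s$. The context may be absent. We normalize $\mathbb E[F^4]\le1$ as in [BW20]. For a family $\mathcal B$ of sets covering $V$, define

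$$\delta(\mathcal B)=\min_{(G_B)}\Big\|F-\sum_{B\in\mathcal B}G_B(s,a_B)\Big\|_2 .$$

The family is a *tree decomposition* if its sets, called bags, are the nodes of a tree in which the bags containing any given variable are connected. Our two benchmarks are:

- $\delta^{\rm part}_b$, the least error of a partition whose blocks have size at most $b$;
- $\delta^{\rm tree}_w$, the least error of a tree decomposition whose bags have size at most $w$.

Let $F=\sum_{T\subseteq V}F_T$ be the Efron–Stein decomposition [ES81], taken for each $s$. Its terms are orthogonal, and $\mathbb E[F|s,a_U]=\sum_{T\subseteq U}F_T$. We call $T$ an *interaction* and $\omega(T)=\|F_T\|_2^2$ its weight. The weights sum to at most $1$. Orthogonal projection gives the following.

**Fact 2.** *$\delta(\mathcal B)^2$ is the total weight of the interactions contained in no member of $\mathcal B$.*

For a tree decomposition, the best approximation is $\sum_B\mathbb E[F|s,a_B]-\sum_{BB'}\mathbb E[F|s,a_{B\cap B'}]$, with the second sum over the edges of the tree. It can be evaluated by sampling, so the task is to find $\mathcal B$.

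Below, vectors are indexed by ordered pairs of distinct variables. We encode $\mathcal B$ by the vector $x^{\mathcal B}$ with $x^{\mathcal B}_{uv}=0$ if some member contains both $u$ and $v$, and $x^{\mathcal B}_{uv}=1$ otherwise. Sampling errors are tracked explicitly. As usual, we treat arithmetic and the solution of polynomial-size convex programs as exact.

## 4 Estimating the Error by Rao-Blackwellized Scores

Let $a'$ be an independent copy of $a$ given $s$. For $U\subseteq V$ put

$$M(U)=\mathbb E\big[F(s,a)\,F(s,a_U,a'_{V\setminus U})\big]=\sum_{T\subseteq U}\omega(T).$$

For $u\ne v$, inclusion–exclusion gives

$$e_U(u,v):=M(U)-M(U\setminus u)-M(U\setminus v)+M(U\setminus\{u,v\})=\sum_{\{u,v\}\subseteq T\subseteq U}\omega(T).\tag{1}$$

The squared pairwise dependence score of [Anon19] is $4e_V(u,v)$. So $4e_U(u,v)$ is the same score for the Rao-Blackwellized function $\mathbb E[F|s,a_U]$. The ordinary scores count $T$ once for each pair inside it. We remove this overcounting by giving each pair its own set $U$.

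A *selection rule* consists of a linear order $\prec$ on $V$ and a further linear order $\prec_u$ for each $u\in V$. For nonempty $T$, let $u(T)$ be the first element of $T$ under $\prec$. Let $v(T)$ be the first element of $T$ under $\prec_{u(T)}$.

**Lemma 3.** *Fix a selection rule and sets $U,W\subseteq V$. For $u\ne v$, let $g(u,v)$ be the total weight of the interactions $T\subseteq U$ with $T\not\subseteq W$ and $(u(T),v(T))=(u,v)$. Then:*

1. *$\|g\|_1\le1$, and $\langle g,x^{\mathcal B}\rangle\le\delta(\mathcal B)^2$ for every family $\mathcal B$.*
2. *With probability $1-\gamma$, a vector $\hat g\ge0$ with $\|\hat g-g\|_1\le\xi$ can be computed from $\mathcal O(n^6\log(n/\gamma)/\xi^2)$ queries.*

Every selection rule therefore yields a graph whose cuts bound the errors of all decompositions from below. Our algorithms choose rules for which the same graph also bounds the error of their own output from above. The ordinary scores cannot serve this purpose.

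**Proposition 4.** *Let $4$ divide $n$. Suppose an algorithm sees only the exact scores $e_V(u,v)$ and outputs a partition $\mathcal P$ with blocks of size at most $3n/4$. Then $\mathbb E[\delta(\mathcal P)^2]\ge\frac n{48}(\delta^{\rm part}_{n/2})^2>0$ for some $F$.*

Both algorithms use the following form of online gradient descent [Zin03]. Fix an unknown vector $x^*$ in the unit cube, and parameters $\Lambda\ge1$ and $\xi\in(0,1)$. A *probe* at a point $x$ of the cube returns one of two things:

- a *correction*, which is a point $x'$ of the cube with $\|x'-x^*\|_2^2\le\|x-x^*\|_2^2-\xi^2$;
- a *certificate*, which is a vector $h\ge0$ with $\|h\|_1\le2\Lambda$.

**Lemma 5.** *Suppose every certificate satisfies $\langle h,x^*\rangle\le c$. Then $\mathcal O(n^4/\xi^4)$ probes suffice to find a probe point $x$ whose certificate satisfies $\langle h,x\rangle\le c+\Lambda\xi$. The value $c$ need not be known.*

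Our corrections are projections. If a closed convex subset of the cube contains $x^*$ and lies at distance more than $\xi$ from $x$, then its nearest point to $x$ is a correction. The statements of this section are proved in Appendix B.

## 5 Partitioning into Small Blocks via Spreading Metrics

Let $\mathcal K_b$ be the polytope of pseudometrics $d$ on $V$, with values in $[0,1]$, that satisfy

$$\sum_{v\in V}\big(1-d(u,v)\big)\le b\quad\text{for all }u\in V.\tag{2}$$

It contains $x^{\mathcal P}$ for every partition $\mathcal P$ with blocks of size at most $b$. Given $d$, we represent an interaction by its first variable together with its variable farthest from that one. This pair records the diameter of the interaction within a factor two.

**Algorithm 1** Partition into small blocks

1. **Input:** block size $b$, slack $\eta$, accuracy $\xi$.
2. Apply Lemma 5 with $\Lambda=1$ and the following probe at $x$.
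   - Let $d$ be the nearest point of $\mathcal K_b$. If $\|d-x\|_2>\xi$, return the correction $d$.
   - Otherwise let $\prec$ be the natural order, and let $\prec_u$ list $V$ by decreasing $d(u,\cdot)$. Return the certificate $\hat g$ of Lemma 3 for $U=V$ and $W=\emptyset$.
3. Let $d$ be the pseudometric of the probe that was found.
4. Draw $r$ uniformly from $[\eta/4,\eta/2]$ and order $V$ at random. Assign each variable to the first variable within distance $r$ of it. This defines a partition.
5. Repeat step 4 $\mathcal O(\log(1/\gamma))$ times and **output** the partition of least estimated error.

**Theorem 6.** *Given $b\ge1$ and $\eta,\varepsilon,\gamma\in(0,1)$, Algorithm 1 with a suitable $\xi$ runs in time polynomial in $n$, $1/\eta$, $1/\varepsilon$ and $\log(1/\gamma)$. It outputs a partition $\mathcal P$ with blocks of size at most $(1+\eta)b$. With probability at least $1-\gamma$,*

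$$\delta(\mathcal P)^2\le\frac{16(1+\ln4b)}{\eta}\,(\delta^{\rm part}_b)^2+\varepsilon .$$

For two parts, the rounding of Arora, Rao and Vazirani [ARV09] can replace step 4.

**Corollary 7.** *There are a constant $c>0$ and an algorithm, polynomial in $n$, $1/\varepsilon$ and $\log(1/\gamma)$, that with probability $1-\gamma$ finds a bipartition $\mathcal P$ with both sides of size at least $cn$ and*
$$\delta(\mathcal P)^2\le\mathcal O(\sqrt{\log n})\,(\delta^{\rm part}_{n/2})^2+\varepsilon .$$

Both proofs are in Appendix C. Quadratic functions of random signs encode arbitrary weighted graphs. A better factor in Corollary 7 would therefore improve the bound of [ARV09] for balanced separators in graphs.

## 6 Learning Coordination Graphs via Region Growing

**Theorem 8.** *Given $w\ge1$ and $\varepsilon,\gamma\in(0,1)$, there is an algorithm that runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\gamma)$ and outputs a tree decomposition $\mathcal B$ with bags of size $\mathcal O(w\log2w)$. With probability at least $1-\gamma$,*

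$$\delta(\mathcal B)^2\le\mathcal O(\log n\log\log n)\,(\delta^{\rm tree}_w)^2+\varepsilon .$$

Sharing a bag is not a transitive relation, so $x^{\mathcal B}$ is no longer a pseudometric. A single pair per interaction is then not enough, and we use a new selection rule for every cut.

Fix an integer $m=\mathcal O(w\log 2w)$ with

$$16w+96\,w\ln(1+2m)<m/3.\tag{3}$$

For a set $W$ of $m$ variables, called *terminals*, let $\mathcal K_W$ consist of the points $x$ of the unit cube that have a *witness*. A witness is a pseudometric $\rho$ on $V$ with values in $[0,1]$, together with a vector $y\in\mathbb R_{\ge0}^V$, such that

$$\rho(u,v)\le x_{uv}+y_u+y_v,\qquad\sum_vy_v\le w,\qquad\sum_{v\in W}\rho(t,v)\ge\frac m2\quad(t\in W).\tag{4}$$

Here $y$ is a fractional set of shared variables. Algorithm 2 is the probe. It starts with the call $\mathrm{Build}(V,\emptyset,n)$.

**Algorithm 2** $\mathrm{Build}(U,W,N)$ at the point $x$

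1. If $|U|\le4m$, return the single bag $U$.
2. Add variables of $U$ to $W$ until $|W|=m$.
3. Let $x'$ be the nearest point of $\mathcal K_W$ to $x$. If $\|x'-x\|_2>\xi$, stop the whole probe and return the correction $x'$. Otherwise let $(\rho,y)$ be a witness for $x'$.
4. Call $t\in W$ *light* if at most $|U|/2$ variables $v\in U$ have $\rho(t,v)\le1/8$. Set $X=\{v\in U:y_v\ge1/16\}$ and $R=U\setminus X$.
5. **While** $R$ contains a light terminal $t$, perform a *cut*:
   - For $v\in R$ put $p_v=\rho(t,v)+y_v$ and $q_v=\rho(t,v)-y_v$.
   - Put $I(r)=\{v\in R:p_v<r\}$ and $S(r)=\{v\in R:q_v\le r\le p_v\}$.
   - Choose $r\in[1/16,1/8]$ by the rule below. Remove the *piece* $I=I(r)$ from $R$, and move $S(r)$ from $R$ to $X$.
6. Return the tree with root bag $W\cup X$ and these subtrees:
   - $\mathrm{Build}(I\cup X,\,(I\cap W)\cup X,\,|I|)$ for each piece $I$;
   - $\mathrm{Build}(R\cup X,\,(R\cap W)\cup X,\,N)$ for the *remainder* $R$.

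**Choosing the radius.** Write $y(Z)=\sum_{v\in Z}y_v$. Call $r\in[1/16,1/8]$ *good* if

$$|S(r)|\le32\ln(1+2m)\,\big(w/m+2y(I(r)\cup S(r))\big).\tag{5}$$

Let $\phi(r)=\ln(N/|I(r)|)$ and $L=1+\lfloor\log_2(2.5\ln n)\rfloor$. Among the values $\phi_0=0.4\cdot2^j$ with $0\le j<L$, take one that maximizes the measure of

$$G=\{r\text{ good}:\ \phi_0\le\phi(r)<2\phi_0\}.$$

Set $\theta=e^{-4\phi_0}$ and $\kappa=32L\ln(1+1/\theta)$.

Let $\prec$ list $R$ by increasing $p$, and let every $\prec_u$ list $R$ by decreasing $q$. The variables outside $R$ come last in all the orders. Apply Lemma 3 to the interactions $T\subseteq R\cup X$ with $T\not\subseteq W$, which we call *present* at this cut. Use accuracy $\xi/(2n^2)$, and keep only the entries of $g$ and $\hat g$ with $u,v\in R$. Choose $r\in G$ such that

$$\sum_{p_u<r<q_v}\hat g(u,v)\le\langle h_r,x'\rangle,\qquad\text{where }h_r(u,v)=\kappa\,\big(\theta+\mathbf 1[u\in I(r)]\big)\,\hat g(u,v).\tag{6}$$

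If no correction occurs, the probe returns its tree, and its certificate $h$ is the sum of the vectors $h_r$ over all cuts.

**Remarks on Algorithm 2.** On an explicit graph, region growing charges each cut to a fixed volume of edges. Here the represented pairs change from cut to cut, so there is no fixed volume. We instead choose $\kappa$ and $\theta$ from the number of variables in the piece. This bounds the total coefficient that any one interaction receives in $h$, whichever pairs represent it (Claim 13). The proof of Theorem 8 is in Appendix D.

## 7 Conclusion

A black-box function that is close to a sum of low-dimensional functions, on disjoint blocks or along a tree, can be decomposed in polynomial time with a polylogarithmic loss in error. The results concern the 2-norm and independent coordinates, and they allow parts somewhat larger than those of the benchmark. Proposition 1 describes one policy update, and we make no claim about the convergence of repeated updates. The polynomials are large and we report no experiments. It remains open whether other norms admit similar guarantees, and whether the factor in Theorem 8 can be made polylogarithmic in $w$ alone.

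## A Proof of Proposition 1

The score $\nabla\log\pi(a_B|s)$ depends only on $(s,a_B)$. Replacing $A$ by $A_B$ therefore does not change the mean of its term. Under the stated hypothesis the scores of different coordinates are orthonormal vectors, so the estimator has squared length $\sum_B|B|A_B^2$. Since $\mathbb E[A|s]=0$, the functions $A_B$ are projections of $A$ onto mutually orthogonal subspaces. Hence $\sum_B\|A_B\|^2\le\|A\|^2$.

For the second part, the score of $\pi_t$ at $t=0$ is $G_0=G-\mathbb E[G|s]$. So the scaled derivative equals $\mathbb E[AG_0]$. Its maximum over $\|G_0\|\le1$ is the norm of the projection of $A$ onto the functions that decompose over $\mathcal B$. That norm is $\sqrt{\|A\|^2-\delta(\mathcal B)^2}$. □

## B Proofs for Section 4

*Proof of Lemma 3.* Each interaction contributes to at most one entry of $g$, so $\|g\|_1\le1$. If $T$ lies in a member of $\mathcal B$, then $x^{\mathcal B}$ vanishes on its pair. Fact 2 now gives part 1.

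For part 2, fix $u\ne v$ and let $K=\{z:z\succeq u\text{ and }z\succeq_uv\}$. Then $(u(T),v(T))=(u,v)$ holds exactly when $\{u,v\}\subseteq T\subseteq K$. By (1),

$$g(u,v)=e_{U\cap K}(u,v)-e_{U\cap W\cap K}(u,v).$$

This is a signed sum of eight values of $M$. Each value is the mean of a product of two queries, whose second moment is at most $\mathbb E[F^4]\le1$. A median of means estimates it within $\xi/(8n^2)$, with failure probability $\gamma/(8n^2)$, from $\mathcal O(n^4\log(n/\gamma)/\xi^2)$ samples. Replacing negative entries of $\hat g$ by zero does not increase the error. □

*Proof of Proposition 4.* Let the $a_i$ be uniform signs. Any weights are realized by $F=\sum_T\sqrt{\omega(T)}\prod_{i\in T}a_i$. The claim is invariant under scaling, so we ignore the normalization.

Choose a uniformly random bisection of $V$. Give weight $1$ to each pair inside a half. Spread a further weight $2(n-2)$ uniformly over the sets that have exactly $n/4$ variables in each half. Such a set contains a given crossing pair with probability $1/4$, and a given inner pair with probability $(n-4)/(4(n-2))$. Every pair thus has score $(n-2)/2$, so the output $\mathcal P$ is independent of the bisection.

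The bisection has squared error at most $2n$. The partition $\mathcal P$ separates at least $n^2/8$ pairs, and each of them is an inner pair with probability at least $1/3$. So the average of $\delta(\mathcal P)^2$ is at least $n^2/24$, and some bisection attains this. The benchmark is positive because all pair scores are. □

*Proof of Lemma 5.* Start at $x=0$. After a correction, move to $x'$. After a certificate, move to $x-\tau h$ and clip each coordinate to $[0,1]$. Stop after $k=\lceil4n^2/\xi^2\rceil$ certificates, and use $\tau=n/(2\Lambda\sqrt k)$.

The potential $\|x-x^*\|_2^2$ stays in $[0,n^2]$, so at most $n^2/\xi^2$ corrections occur in a row. A certificate increases the potential by at most $-2\tau\langle h,x-x^*\rangle+4\tau^2\Lambda^2$. Summing over the certificates gives

$$\frac1k\sum\langle h,x-x^*\rangle\le\frac{n^2}{2\tau k}+2\tau\Lambda^2=\frac{2\Lambda n}{\sqrt k}\le\Lambda\xi .$$

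Return the probe with the least $\langle h,x\rangle$. □

Our algorithms make polynomially many estimates, each from fresh samples. By a union bound we may assume from now on that all of them are accurate, at the cost of failure probability $\gamma/2$.

## C Proof of Theorem 6 and Corollary 7

Put $\alpha=8(1+\ln4b)/\eta$. The next claim is the analysis of [CKR05], with (2) limiting the number of relevant centers.

**Claim 9.** *Let $d\in\mathcal K_b$. Step 4 of Algorithm 1 produces blocks of size at most $(1+\eta)b$. If every element of $T$ is within distance $\ell$ of $u$, then $T$ is split with probability at most $\alpha\ell$.*

*Proof.* By (2), a ball of radius $r<1$ has at most $b/(1-r)$ elements. For $r\le\eta/2$ this is at most $(1+\eta)b$.

The probability bound is trivial for $\ell>1/4$, so let $\ell\le1/4$. List the variables as $c_1,c_2,\dots$ by increasing distance from $u$. Let $c$ be the first variable in the random order with $d(u,c)\le r+\ell$. No earlier variable receives an element of $T$. If $d(u,c)\le r-\ell$, then $c$ receives all of $T$.

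A split therefore requires an index $j$ such that $|r-d(u,c_j)|\le\ell$ and $c_j$ comes first among $c_1,\dots,c_j$. These two events are independent, with probabilities at most $8\ell/\eta$ and $1/j$. They force $d(u,c_j)\le3/4$, so $j\le4b$. Summing over $j$ proves the claim. □

*Proof of Theorem 6.* Let $x^*\in\mathcal K_b$ encode an optimal partition, and write $\delta_*=\delta_b^{\rm part}$. By Lemma 3, every certificate has $\|\hat g\|_1\le2$ and $\langle\hat g,x^*\rangle\le\delta_*^2+\xi$. The probe found by Lemma 5 thus has $\langle\hat g,x\rangle\le\delta_*^2+2\xi$.

For this probe put $\ell_T=d(u(T),v(T))$. By the choice of the orders, every element of $T$ is within distance $\ell_T$ of $u(T)$. Since $\|d-x\|_\infty\le\xi$ and $\|\hat g-g\|_1\le\xi$,

$$\sum_{T\neq\emptyset}\omega(T)\,\ell_T=\langle g,d\rangle\le\delta_*^2+4\xi.\tag{7}$$

By Fact 2, Claim 9 and Markov's inequality, each run of step 4 has $\delta(\mathcal P)^2\le2\alpha(\delta_*^2+4\xi)$ with probability at least $1/2$. The squared error equals

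$$M(V)-M(\emptyset)-\sum_{B\in\mathcal P}\big(M(B)-M(\emptyset)\big),$$

so step 5 can estimate it within $\xi$. The output then has squared error at most $2\alpha\delta_*^2+(8\alpha+2)\xi$. Take $\xi=\varepsilon/(8\alpha+2)$. □

*Proof of Corollary 7.* Add to $\mathcal K_{n/2}$ the constraint that the matrix $(1-d(u,v))_{u,v}$ is positive semidefinite. Partitions satisfy it, so (7) still holds. Now $2d(u,v)=\|z_u-z_v\|^2$ for some unit vectors $z_u$. These squared distances obey the triangle inequality, and by (2) their average is at least $1$.

For such vectors, the main theorem of [ARV09] finds in randomized polynomial time two sets $Y,Y'$ of size at least $cn$ with $d(Y,Y')\ge\Delta=\Omega(1/\sqrt{\log n})$. Draw $r$ uniformly from $[0,\Delta)$, and separate $\{v:d(v,Y)\le r\}$ from its complement. The function $d(\cdot,Y)$ varies by at most $2\ell_T$ on $T$, so $T$ is split with probability at most $2\ell_T/\Delta$. Finish as above with $\alpha=2/\Delta$. □

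## D Proof of Theorem 8

We assume $n>4m$, since otherwise one bag suffices. Let $x^*$ encode an optimal tree decomposition with bags of size at most $w$, and write $\delta_*=\delta_w^{\rm tree}$. A call of Build is *internal* if it passes step 1.

**Claim 10.** *$x^*\in\mathcal K_W$ for every set $W$ of $m$ variables.*

*Proof.* Join two variables when they share a bag. Some bag $B$ has the property that, after its removal, each component contains at most half of $W$ [RS86]. Let $y$ be the indicator of $B$. Let $\rho$ be the $0/1$ pseudometric of the partition into $B$ and these components.

If $\rho(u,v)=1$, then one of $u,v$ lies in $B$, or else $x^*_{uv}=1$. Each part holds at most $m/2$ terminals, because $|B|\le w\le m/2$. So (4) holds. □

**Claim 11.** *In every internal call, $|U|\le4N/3$. At every cut, $\ln(3/2)\le\phi(r)\le\ln n$ for all $r\in[1/16,1/8]$, and a radius $r\in G$ satisfying (6) exists and can be found in polynomial time. At the end of the loop, $|X|<m/3$.*

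*Proof.* We argue by induction from the root, with the invariants $N\le n$ and $|U|\le N+m$. They pass to the subcalls once we know that $|X|<m/3$.

An internal call has $|U|>4m$, so $N>3m$ and $|U|\le4N/3$. At a cut, $t\in I(r)$ because $y_t<1/16$. Also $|I(r)|\le|U|/2\le2N/3$ because $t$ is light. This gives the range of $\phi$.

We use the region-growing inequality twice. If $f\ge0$ is a step function with integral at most $Z$, and $\sigma>0$, then

$$\int_{1/16}^{1/8}\frac{f(r)}{\sigma+\int_{1/16}^rf}\,dr\le\ln(1+Z/\sigma).\tag{8}$$

First take $f(r)=|S(r)|$. A variable $v$ contributes at most $2y_v$ to $\int_{1/16}^rf$, and contributes nothing unless $v\in I(r)\cup S(r)$. Apply (8) with $Z=2w$ and $\sigma=w/m$. The radii that violate (5) then have measure at most $1/32$. So the good radii have measure at least $1/32$. The $L$ intervals $[\phi_0,2\phi_0)$ cover the range of $\phi$, and hence $G$ has measure at least $1/(32L)$.

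Next let $f(r)$ be the left side of (6). By (4),

$$q_v-p_u\le\rho(u,v)-y_u-y_v\le x'_{uv}.$$

It follows that

$$\int_{1/16}^rf\le\sum_{u\in I(r),\,v}\hat g(u,v)\,x'_{uv}\le Z:=\langle\hat g,x'\rangle .$$

If $Z=0$, then $f$ vanishes and every $r\in G$ works. Otherwise apply (8) with $\sigma=\theta Z$. At some $r\in G$ the integrand is at most $32L\ln(1+1/\theta)=\kappa$, which gives (6). The quantities in (5) and (6), and $\phi$, change only at the points $p_v$ and $q_v$. So the radius can be found by enumeration.

Finally, step 4 puts at most $16w$ variables into $X$. Each cut removes a terminal from $R$, so there are at most $m$ cuts. Their sets $I\cup S$ are disjoint. Summing (5) and using (3),

$$|X|\le16w+32\ln(1+2m)(w+2w)<m/3.\qquad\square$$

**Claim 12.** *A probe makes at most $n^2$ cuts. If it does not return a correction, its tree is a tree decomposition of $V$ with bags of size at most $4m$.*

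*Proof.* By the last constraint in (4), at most $2m/3$ terminals lie within distance $1/4$ of any terminal. So each piece contains at most $2m/3$ terminals. The terminals in the remainder are not light. Their balls of radius $1/8$ intersect pairwise, so they are within distance $1/4$ of each other, and there are at most $2m/3$ of them. By Claim 11, every subcall starts with $|W|<m$.

Each internal call therefore moves at least one variable from $U\setminus W$ into $W$. The sets $U\setminus W$ of its subcalls are disjoint subsets of what is left. Hence there are at most $n$ internal calls, each with at most $m\le n$ cuts.

By induction from the leaves, each call returns a tree decomposition of $U$ whose root bag contains $W$. Indeed, the ground sets of two subcalls meet only in $X$. The ground set of a subcall meets the root bag exactly in that subcall's initial terminals, and these lie in its own root bag. Leaf bags have size at most $4m$, and the others have size at most $4m/3$. □

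Say that $T$ is *live* in a call if $T\subseteq U$ and $T\not\subseteq W$ when the call starts. Every nonempty $T$ is live at the root. If $T$ is live in a subcall, then it contains a nonterminal variable of the corresponding piece or remainder. It is then live in the parent and in no sibling. So the calls in which $T$ is live form a path from the root, and $T$ can be present only at cuts in these calls.

**Claim 13.** *Put $\Lambda=300L(1+\ln n)$. For every interaction $T$,*

$$\sum_{\text{cuts where }T\text{ is present}}\kappa\,\big(\theta+\mathbf 1[T\cap I\ne\emptyset]\big)\le\Lambda .$$

*Proof.* At each cut, $0.4\le\phi_0\le\ln(N/|I|)<2\phi_0$. We have $\ln(1+e^{4\phi_0})\le6\phi_0$, and $\ln(1+z)\le\sqrt z$ for $z\ge0$. These give

$$\kappa\le192L\ln\frac N{|I|},\qquad\kappa\theta\le32L\sqrt\theta\le32L\,\frac{|I|}N.\tag{9}$$

First consider the cuts where $T$ is present and meets the piece. After such a cut, $T$ is not present again in the same call. It can be live only in the subcall of that piece, whose parameter is $|I|$. The parameter $N$ changes along the path of $T$ in no other way. The terms $\ln(N/|I|)$ thus telescope to at most $\ln n$, and the indicator terms contribute at most $192L\ln n$.

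For the terms $\kappa\theta$, split the path of $T$ into maximal chains of calls linked through remainders. The parameter $N$ is constant on a chain and shrinks by a factor of at least $3/2$ between chains. So there are at most $1+2.5\ln n$ chains. The pieces cut along one chain are disjoint subsets of its first ground set, so their sizes sum to at most $4N/3$. By (9), each chain contributes at most $43L$.

The total is at most $192L\ln n+43L(1+2.5\ln n)\le\Lambda$. □

**Claim 14.** *If a probe at $x$ returns the tree $\mathcal B$ and the vector $h$, then*

$$\|h\|_1\le2\Lambda,\qquad\langle h,x^*\rangle\le\Lambda\delta_*^2+\Lambda\xi,\qquad\delta(\mathcal B)^2\le\langle h,x\rangle+3\Lambda\xi .$$

*Proof.* Define $h^\circ$ like $h$, with the same cuts but with $g$ in place of $\hat g$. By (9), every cut has $\kappa(1+\theta)\le2\Lambda$. There are at most $n^2$ cuts, each with accuracy $\xi/(2n^2)$, so $\|h-h^\circ\|_1\le\Lambda\xi$.

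By Claim 13, an interaction $T$ contributes mass at most $\Lambda\omega(T)$ to $h^\circ$, all of it on pairs inside $T$. Hence $\|h^\circ\|_1\le\Lambda$. If $T$ lies in a bag of the optimal decomposition, then $x^*$ vanishes on all these pairs. By Fact 2, $\langle h^\circ,x^*\rangle\le\Lambda\delta_*^2$. This proves the first two bounds.

For the third, let $T$ lie in no bag of $\mathcal B$, and consider the last call in which it is live. This call is internal, and $T\not\subseteq W\cup X$. If $T$ met only one set among the pieces and the remainder, it would be live in the corresponding subcall. So it meets at least two.

Consider the cut that creates the first piece met by $T$. The interaction $T$ is present there. It has a variable with $p<r$, and a variable that stays in $R$ and so has $q>r$. By the choice of the orders, $p_{u(T)}<r<q_{v(T)}$. Fact 2 and (6) now give

$$\delta(\mathcal B)^2\le\sum_{\rm cuts}\ \sum_{p_u<r<q_v}g(u,v)\le\xi+\sum_{\rm cuts}\langle h_r,x'\rangle\le\xi+\langle h,x\rangle+2\Lambda\xi .$$

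The last step uses $\|x'-x\|_\infty\le\xi$ in every call. □

*Proof of Theorem 8.* By Claim 10, the points returned in step 3 are corrections. They are found by convex quadratic programming in the variables $(x',\rho,y)$. By Claims 11, 12 and 14, Algorithm 2 is a polynomial-time probe whose certificates satisfy $\langle h,x^*\rangle\le\Lambda\delta_*^2+\Lambda\xi$.

Lemma 5 finds a probe with $\langle h,x\rangle\le\Lambda\delta_*^2+2\Lambda\xi$. Output its tree. The bags have size at most $4m=\mathcal O(w\log2w)$, and Claim 14 gives

$$\delta(\mathcal B)^2\le\Lambda\delta_*^2+5\Lambda\xi .$$

Since $\Lambda=\mathcal O(\log n\log\log n)$, the choice $\xi=\varepsilon/(5\Lambda)$ completes the proof. □
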